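# Multi-circuit Cuts Can Need Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-circuit cuts of Liebchen and Swarat lower the right-hand sides of the cycle inequalities of the Periodic Event Scheduling Problem (PESP). We study the limits of this technique when all such cuts are added, round after round.

First, for every even period time $T\ge 6$ we give a series-parallel instance whose pure integer model is infeasible over the second Chvátal closure, but which survives any number of rounds. Second, for every fixed $T$ divisible by 12, there are instances with $m$ arcs whose infeasibility is certified eventually, but only after $2^{\Omega(m)}$ rounds. This is optimal up to the constant in the exponent. Third, for the same period times, deciding whether the rounds ever certify infeasibility is EXPTIME-complete. The lower bounds persist when the change-cycle and flip inequalities of all circuits are added at the start.

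## 1 Introduction

Periodic railway timetables are commonly optimized in the model of the Periodic Event Scheduling Problem (PESP, [15]), and timetables computed in this way have been put into operation [7]. The best known valid inequalities for this model are each attached to one circuit of the constraint graph: the cycle inequalities [13], the change-cycle inequalities [12], and the flip inequalities [9]. Lindner and Masing [10] proved that the flip inequalities describe the split closure of the mixed-integer formulation.

Liebchen and Swarat [8] proposed to let several circuits interact. They write one circuit as a fractional sum of others, add up the corresponding cycle inequalities, and round. The resulting *multi-circuit cuts* belong to the second Chvátal closure. On a family of wheel graphs, two of them certify infeasibility where the first closure and the change-cycle inequalities fail. The authors close by asking for better ways to find and select these cuts.

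A multi-circuit cut has the same form as a cycle inequality, so the operation can be repeated. We ask what it achieves with perfect separation and unlimited repetition.

In Section 4 we show that it does not even exhaust the second Chvátal closure. For each even $T\ge6$ we give an instance whose second closure, in the pure integer model of [8], is empty, and on which multi-circuit cuts never reach a contradiction. In Section 5 we show that for $T=12$ the rounds simulate arc consistency on exponentially large domains. In Section 6 we draw two conclusions for every fixed $T$ divisible by 12, which includes the period times 60 and 1200 that appear in [8]. The worst-case number of rounds is $2^{\Theta(m)}$, and predicting their outcome is EXPTIME-complete. Thus the limit of this relaxation provably cannot be computed in polynomial time, although PESP itself lies in NP. Our instances use parallel arcs, as allowed in [8].

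The closest earlier bounds for PESP that we know are those of [8]: the wheels need two rounds, and the Chvátal rank can be at least $T/2$. Neither grows when $T$ is fixed. Related phenomena are known in proof complexity. Razborov [14] showed that Chvátal–Gomory cuts of restricted support size can need exponentially many rounds. Kolaitis and Panttaja [6] and Berkholz [1] proved EXPTIME-completeness for existential pebble games and for resolution width. These results do not cover multi-circuit cuts, whose supports may be arbitrarily long. Indeed, our main difficulty is that each constraint we add creates new circuits, and hence new cuts.

## 2 An IP for PESP

An instance consists of a directed graph $D=(V,A)$ with $n$ events and $m$ arcs, an integer period time $T$, and integer intervals $[\ell_a,u_a]$ with $0\le u_a-\ell_a<T$. We allow negative bounds, since shifting an interval by a multiple of $T$ changes nothing. As in [8], the LP relaxation is

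$$P=\{(\pi,p)\mid \ell_a\le \pi_j-\pi_i+Tp_a\le u_a\ \text{ for all } a=(i,j)\in A\},$$

and both $\pi$ and $p$ are integer variables.

We mostly work with the tensions $x_a=\pi_j-\pi_i+Tp_a$. As $(\pi,p)$ ranges over $P$, the vector $x$ ranges over the box

$$X_0:=\prod_{a\in A}[\ell_a,u_a].$$

A *timetable* assigns integer times $\pi_i$ to the events. It is *feasible* if some $x\in X_0$ satisfies $x_a\equiv\pi_j-\pi_i \pmod T$ on all arcs. This $x$ is then unique, and we call it the tension of the timetable.

The tension of an oriented path or circuit is the sum over its forward arcs minus the sum over its backward arcs. Circuits repeat no event, and we identify an oriented circuit with its incidence vector $\gamma\in\{0,\pm1\}^A$. Observe that $\gamma^{\mathsf T}x=T\gamma^{\mathsf T}p$. Writing $\lfloor \alpha\rfloor_T:=T\lfloor \alpha/T\rfloor$, the *cycle inequality* [13] of $\gamma$ reads

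$$\gamma^{\mathsf T}x\le\Big\lfloor \sum_{\gamma_a=1}u_a-\sum_{\gamma_a=-1}\ell_a\Big\rfloor_T. \tag{1}$$

## 3 Chvátal Closures and Multi-circuit Closures

The Chvátal closure of a polyhedron is obtained by rounding down the right-hand side of every valid inequality with integer coefficients. We write $P^{(r)}$ for the $r$-th closure of $P$.

Suppose that inequalities $\gamma_i^{\mathsf T}p\le\beta_i$ are known for some oriented circuits, and that the oriented circuit $\gamma_0$ equals $\sum_i\lambda_i\gamma_i$ with $\lambda\ge0$. The corresponding *multi-circuit cut* [8] is

$$\gamma_0^{\mathsf T}p\le\Big\lfloor\sum_i\lambda_i\beta_i\Big\rfloor. \tag{2}$$

In [8] the multipliers are less than one, which can be arranged by repeating circuits. For a nonempty polytope $X\subseteq X_0$, define

$$\operatorname{MC}(X):=\Big\{x\in X \Bigm| \gamma^{\mathsf T}x\le\big\lfloor\max_{x'\in X}\gamma^{\mathsf T}x'\big\rfloor_T\text{ for all oriented circuits }\gamma\Big\},$$

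and let $\operatorname{MC}(\emptyset)=\emptyset$. Put $X_{r+1}:=\operatorname{MC}(X_r)$.

The first round adds the cycle inequalities. Each later round adds exactly the cuts (2) that can be combined from the inequalities found so far. Indeed, a vector $p$ that satisfies (1) extends to a point of $P$, because the difference constraints on $\pi$ have no negative cycle. So the maximum may be taken over the circuit inequalities alone, and LP duality supplies the multipliers.

Our lower bounds allow a stronger starting point. Let

$$H_0:=\bigcap_\gamma\operatorname{conv}\{x\in X_0\mid\gamma^{\mathsf T}x\in T\mathbb Z\},\qquad H_{r+1}:=\operatorname{MC}(H_r).$$

The change-cycle and flip inequalities of a circuit $\gamma$ follow from the bounds and from $\gamma^{\mathsf T}x\in T\mathbb Z$, so they hold on $H_0$. Since MC is monotone, we have $H_r\subseteq X_r$.

**Proposition 1.** *Both sequences are constant from round $n2^m$ on. Their limits $X_\infty$ and $H_\infty$ contain the tensions of all feasible timetables. Whether $X_\infty=\emptyset$ can be decided in exponential time.*

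*Proof.* A round confines the tension of each circuit to an interval whose ends are multiples of $T$, and it removes no tension of a feasible timetable. In the first round each interval contains at most $n$ multiples of $T$. Every later round that changes the polytope removes a multiple from some interval, and there are fewer than $2^m$ circuits. Finally, one round amounts to at most $2^{m+1}$ linear programs with $O(2^m)$ constraints each. □

We use the following version of the protection arguments that are standard for rank lower bounds [2, 4]. Say that $x'$ *answers* the pair $(x,\gamma)$ if $\gamma^{\mathsf T}x'\in T\mathbb Z$ and $\gamma^{\mathsf T}x'\ge\gamma^{\mathsf T}x$.

**Lemma 1.** *Let $S\subseteq S'\subseteq X$. If every pair $(x,\gamma)$ with $x\in S$ has an answer in $S'$, then $S\subseteq\operatorname{MC}(X)$.*

*Proof.* For an answer $x'$, the number $\gamma^{\mathsf T}x'$ is a multiple of $T$ between $\gamma^{\mathsf T}x$ and the maximum over $X$. □

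**Lemma 2.** *A point $x\in X_0$ lies in $H_0$ if every oriented circuit $\gamma$ satisfies one of the following conditions.*

1. *On the arcs of $\gamma$, the point $x$ is an average of tensions of timetables that are feasible on these arcs.*
2. *There is a vector $\rho$ with $x\pm\rho\in X_0$ and $\gamma^{\mathsf T}\rho\ge T$.*

*Proof.* In the first case, extend these tensions by the remaining coordinates of $x$. In the second case, each of the two segments from $x$ to $x\pm\rho$ contains a point whose tension along $\gamma$ is a multiple of $T$. □

## 4 PESP Instances on Series-Parallel Graphs

Let $T=2g$ with $g\ge3$. A *switch* has events $v_0,\dots,v_g$. From $v_{i-1}$ to $v_i$ there are two parallel arcs, $a_i$ with interval $[0,1]$ and $a_i'$ with interval $[1-T,0]$. In addition, there is an arc $e=(v_0,v_g)$ with interval $[-g,0]$.

We use two *states* of a switch. In state 0, all tensions vanish. State 1 is the tension of the timetable $\pi_{v_i}=i$, that is, $x_{a_i}=1$, $x_{a_i'}=1-T$ and $x_e=-g$. In state 1 every $v_0$–$v_g$ path has tension congruent to $g$ modulo $T$. Hence its tensions in the two states differ by at least $g$.

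Our instance has two terminals $s$ and $t$, joined by three internally disjoint *branches*. Branch $j\in\{0,1,2\}$ consists of four switches in series, followed by one arc $f_j$. The intervals of $f_0,f_1,f_2$ are $[0,1]$, $[1,2]$ and $[2,g]$. Modulo $g$, any two of these intervals meet, but all three do not. The graph is series-parallel and has $12T+15$ arcs.

**Theorem 1.** *For every even $T\ge6$, this instance satisfies $P^{(2)}=\emptyset$ and $H_\infty\ne\emptyset$. In particular, $X_\infty\neq\emptyset$.*

*Proof.* In a switch, consider

$$y_i:=\frac{x_{a_i}-x_{a_i'}}{T},\qquad y:=\frac{\sum_i x_{a_i}-x_e}{T}.$$

These are linear forms in $p$ with integer coefficients. On $P$, the integer forms

$$x_{a_i}-y_i=\frac{(T-1)x_{a_i}+x_{a_i'}}{T}\quad\text{and}\quad y-y_i=\frac{\sum_{k\ne i}x_{a_k}+x_{a_i'}-x_e}{T}$$

have absolute value at most $(T-1)/T$. So they vanish on $P^{(1)}$, and there we have $\sum_i x_{a_i}=gy$. Summing along branch $j$ gives

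$$\pi_t-\pi_s=gz_j+x_{f_j}\quad\text{on }P^{(1)},$$

for a linear form $z_j$ with integer coefficients. Thus $P^{(1)}$ satisfies

$$z_0-z_1\le\frac2g,\qquad z_1-z_2\le\frac{g-1}{g},\qquad z_0-z_2\ge\frac1g .$$

Rounding the first two inequalities yields $z_0\le z_1\le z_2$, which contradicts the third. Hence $P^{(2)}=\emptyset$.

Now let $S$ consist of the following points. Two branches are *sharp*: on their union, $x$ is the tension of a feasible timetable in which every switch is in state 0 or 1. The third branch is *blurred*: each of its switches carries the average of the two states, and its last arc is at the lower bound.

Suppose that we prescribe the states of all switches in one branch and of three switches in another. This extends to a point of $S$ in which these two branches are sharp. Namely, give their last arcs tensions that agree modulo $g$, and use the remaining switch to make the two totals agree modulo $T$. In particular, $S\ne\emptyset$.

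Let $x\in S$ and let $\gamma$ be an oriented circuit. We find an answer in $S$ and check Lemma 2.

*Case "$\gamma$ avoids the blurred branch".* Then $x$ itself is an answer, and condition 1 holds.

*Case "$\gamma$ lies in one blurred switch".* Condition 1 holds. An answer is any point of $S$ in which this switch is in its better state, meaning the one that contributes at least as much to $\gamma$ as the other.

*Case "$\gamma$ runs through the blurred branch and a sharp branch".* The states of the $k$-th blurred switch change its contribution to $\gamma^{\mathsf T}x$ by $\pm d_k$, where $d_k\ge g/2$. Number the switches so that $d_1$ is smallest. Put switches 2, 3 and 4 in their better states, keep the switches of the sharp branch that $\gamma$ uses, and extend as above. The switches gain at least $d_2+d_3+d_4-d_1\ge g$. The two last arcs lose at most the sum of their spans, which is at most $g-1$. So we have an answer. Moreover, moving all four switches to their better states defines a vector $\rho$ as in condition 2.

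Thus $S\subseteq H_0$, and Lemma 1 gives $S\subseteq H_r$ for all $r$. □

## 5 PESP Instances for Constraint Networks

A *constraint network* $\Gamma$ consists of a simple graph without isolated vertices, an integer $k$, and a nonempty relation $R_{ij}\subseteq\{0,1\}^k\times\{0,1\}^k$ for each edge $ij$. Here $R_{ji}$ is the transpose of $R_{ij}$, and each relation is given by an acyclic network of binary Boolean gates. The *arc consistency* procedure [11] starts with the lists $L_i^0=\{0,1\}^k$ and sets

$$L_i^{r+1}:=\{\alpha\in L_i^r\mid\text{for each neighbor } j \text{ of } i \text{ there is }\beta\in L_j^r\text{ with }(\alpha,\beta)\in R_{ij}\}.$$

We say that $\Gamma$ *survives $r$ rounds* if all lists $L_i^r$ are nonempty.

**Theorem 2.** *From $\Gamma$ one can compute in polynomial time a PESP instance with $T=12$ that has the following properties.*

1. *If $\Gamma$ survives $r$ rounds, then $H_r\ne\emptyset$.*
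2. *If $X_\infty\ne\emptyset$, then $\Gamma$ survives any number of rounds.*

*If the graph of $\Gamma$ is fixed, the number of arcs is linear in $k$ plus the number of gates.*

The instance has a core for each relation, and wires between the cores. It also has two terminals $s$ and $t$. If $t$ is scheduled at the same time as $s$, the wires copy values from one core to another. If $t$ is slightly late, the times along a wire may wind around the clock. A circuit that contains a whole wire will therefore be maximized by a late point, and rounding it will achieve nothing. Two additional chains make it infeasible for $t$ to be late, but the cuts cannot detect this while $t$ may still be on time.

### 5.1 The Construction

In all timetables, $s$ has time 0. For $d\in\{1,2,6\}$, a *$d$-link* is a pair of parallel arcs $a,a'$ with intervals $[0,d]$ and $[d-12,0]$. It permits exactly the time differences $0$ and $d$. Its *bit*

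$$y:=(x_a-x_{a'})/12$$

lies in $[0,1]$ on $X_0$. The bit is 0 exactly in *state 0*, where $(x_a,x_{a'})=(0,0)$. It is 1 exactly in *state 1*, where $(x_a,x_{a'})=(d,d-12)$. In either state, one arc is at its upper bound and the other is at its lower bound.

We let the *word* $(b_0,\dots,b_k)\in\{0,1\}^{k+1}$ encode the value $(b_1\oplus b_0,\dots,b_k\oplus b_0)$, so that each value has two complementary words. This masking is a form of the XOR substitution used in proof complexity.

For each edge $ij$, the usual gate-by-gate translation gives a 3-CNF formula $\Phi_{ij}$ of linear size, with repeated literals allowed. Its variables are a word for $i$, a word for $j$, and auxiliary variables. Two words extend to a satisfying assignment if and only if they encode a pair in $R_{ij}$. Different formulas have disjoint variables.

The instance consists of five parts that share only $s$ and $t$: two control arcs, two chains, and the main part $M$.

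**Control arcs.** There are arcs $c$ and $c'$ from $s$ to $t$, with intervals $[0,2]$ and $[-11,0]$. Put $w:=(x_c-x_{c'})/12$. On $X_0$ we have $w\ge0$, with equality exactly if $x_c=x_{c'}=0$.

**Chains.** For $j\in\{1,2\}$, the chain $K_j$ leads from $s$ to $t$. It consists of ten 6-links in series, followed by one $j$-link.

**Cores.** The part $M$ has one core for each formula. Let the formula have variables $1,\dots,N$.

- There are *posts* $h_0,\dots,h_N$, with arcs $(s,h_i)$ of interval $[0,0]$ and an arc $(h_N,t)$ of interval $[0,2]$.
- There are *variable events* $v_1,\dots,v_N$, with 6-links from $h_{i-1}$ to $v_i$ and from $h_i$ to $v_i$. Time $6b$ stands for the truth value $b$.
- Each clause has an event $\kappa$ and an arc $(s,\kappa)$ of interval $[0,2]$. Number its literals $j=0,1,2$. If literal $j$ is false when variable $i$ has value $b$, add an arc $(v_i,\kappa)$ of interval $[j-6b+1,\,j-6b+11]$.

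Given the other arcs, this last arc forbids exactly that $v_i$ has time $6b$ and $\kappa$ has time $j$. So $\kappa$ can be scheduled if and only if its clause is satisfied.

**Wires.** For any two edges of $\Gamma$ with a common vertex, and each position in the word of that vertex, we join the two corresponding variable events by a *wire*. This is a directed path of 30 arcs with interval $[-3,3]$. Each inner event $v$ of a wire receives six *spokes*:

- four arcs $(s,v)$ with intervals $[3j-9,3j]$, for $j=0,1,2,3$;
- two arcs $(t,v)$ with intervals $[-8,2]$ and $[-2,8]$.

Wires and spokes belong to $M$. The first four spokes force $\pi_v$ to be a multiple of 3, and the last two forbid $\pi_v-\pi_t\equiv3,9 \pmod{12}$. So if $\pi_t=0$, the spokes allow just the times 0 and 6. If $\pi_t\in\{1,2\}$, they allow every multiple of 3.

Let $\delta\in\mathbb Z^A$ be $+1$ on the arcs entering $t$, $-1$ on the arcs leaving $t$, and 0 elsewhere. Then $\gamma^{\mathsf T}\delta=0$ for every circuit. Inspecting the two spokes at $t$ gives the following facts.

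- **(F1)** If $\pi_v\in\{0,6\}$, then moving $t$ from time 0 to time $j\in\{1,2\}$ adds $j\delta$ to the tensions of the spokes of $v$. The same holds for the arcs of a core.
- **(F2)** A timetable of $M$ with $\pi_t=1$ is feasible if and only if it is feasible with $t$ moved to time 2. This move adds $\delta$ to its tension.

### 5.2 Points That Survive

A *state* of a core is a feasible timetable of it with times in $\{0,\dots,11\}$ and $\pi_t=0$. A state of the core of $ij$ is *$r$-alive* if its words encode values in $L_i^r$ and $L_j^r$. An *$r$-family* $\mu$ assigns to each core a probability distribution on its $r$-alive states, such that the two ends of every wire have identically distributed times.

**Lemma 3.** *A 0-family exists. If $\Gamma$ survives $r+1$ rounds, then an $r$-family exists. In that case we may also require one core to be, with probability one, in any given $(r+1)$-alive state.*

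*Proof.* For each edge, pick a pair in its relation with both values in the lists of round $r$. This is possible for $r=0$, and whenever $\Gamma$ survives $r+1$ rounds. Encode each value by either of its two words with probability $\frac12$, and complete the result to a state. Every bit of every word is then uniformly distributed, so we have an $r$-family.

Now let an $(r+1)$-alive state $\sigma$ of the core of $ij$ be given. Any other edge contains at most one of $i$ and $j$. If it contains one, we can choose its pair to agree with $\sigma$ there, by the definition of $L^{r+1}$. At that end use the word of $\sigma$, and at all other ends randomize as before. □

A family $\mu$ defines a vector $x^\mu$ on $M$, as follows. On a core it is the expected tension. On wire arcs it is zero. On a spoke it is the expected tension when $\pi_t=0$ and the inner event is distributed like the ends of its wire.

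We define two sets of points of $X_0$.

- The set $E_r$ of *early points*. On $M$, such a point equals $x^\mu$ for an $r$-family $\mu$. On the other parts it is the tension of a feasible timetable with $\pi_t=0$.
- The set $F$ of *late points*. A late point of *type* $j\in\{1,2\}$ is, outside $K_{3-j}$, the tension of a feasible timetable with $\pi_t=j$. The chain $K_{3-j}$ is *blurred*: its 6-links carry $(3,-3)$, the average of their two states, and its last link is in state 1.

In a chain that is not blurred, an even number of 6-links is in state 1. The last links of both chains are in state 0 at early points and in state 1 at late points.

The next lemma disarms the long circuits. We write $\gamma_M$ for the restriction of $\gamma$ to $M$.

**Lemma 4.** *Let $\mu$ be a family, let $j\in\{1,2\}$, and let the oriented circuit $\gamma$ contain $\omega$ whole wires. Then $M$ has a feasible timetable with $\pi_t=j$ whose tension $\xi$ satisfies*

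$$\gamma_M^{\mathsf T}(\xi-j\delta)\ \ge\ \gamma_M^{\mathsf T}x^\mu+12\,\omega.$$

*In particular, $F\neq\emptyset$.*

*Proof.* Cut each wire into five subpaths of six arcs. The circuit has at most two arcs at each of $s$ and $t$, so it contains at most four spokes. Hence in each wire we can select one subpath, its *window*, such that $\gamma$ contains no spoke of its five inner events. Then $\gamma$ has the same coefficient $\varepsilon\in\{0,\pm1\}$ on all six arcs of the window.

Draw the states of the cores independently according to $\mu$. In each wire, the events up to the start of the window copy the time of the wire's first end. The events from the end of the window onward copy the time of its last end. Let $\eta\in\{0,\pm6\}$ be the latter time minus the former. By the definition of a family, $\eta$ has expectation zero. Fill the window with six steps from $\{0,\pm3\}$ that sum to $\eta+12\varepsilon$. With $\pi_t=j$, this is a feasible timetable of $M$.

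Each window contained in $\gamma$ contributes 12 in expectation, whereas it contributes 0 at $x^\mu$. On all other arcs of $\gamma_M$, the expectation of $\xi-j\delta$ equals $x^\mu$, by (F1). Some outcome is at least as large as the expectation. □

**Lemma 5.** $E_0\cup F\subseteq H_0$.

*Proof.* We apply Lemma 2. Let $x$ be early. If $\gamma$ has at least four wire arcs, take $\rho=3\gamma$ on these arcs and $\rho=0$ elsewhere. Otherwise $\gamma$ contains no window. Take the random timetable from the previous proof, move $t$ to time 0, and keep the chains of $x$. This timetable is feasible on the arcs of $\gamma$, and its expected tension there is $x$.

Let $x$ be late. If $\gamma$ avoids the blurred chain or consists of one link, then condition 1 holds. Otherwise $\gamma$ passes through all ten blurred links. Moving them to their better states gives a vector $\rho$ with $\gamma^{\mathsf T}\rho=30$. □

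**Proposition 2.** *If $\Gamma$ survives $r$ rounds, then $E_r\cup F\subseteq H_r$.*

*Proof.* We use induction, starting from Lemma 5. Suppose that $\Gamma$ survives $r+1$ rounds. Then $E_{r+1}\subseteq E_r$, and $E_r\ne\emptyset$ by Lemma 3. By Lemma 1, it suffices to answer each pair $(x,\gamma)$ with $x\in E_{r+1}\cup F$ by a point of $E_r\cup F$. Note that $\gamma$ either lies in one of the five parts, or consists of $s$–$t$ paths in two of them.

First, let $x$ be early, with family $\mu$. If $\gamma$ avoids $M$, then $x$ itself is an answer. Three cases remain.

*Case "$\gamma$ lies in $M$".* Extend the vector $\xi$ of Lemma 4 to a late point. This is an answer because $\gamma^{\mathsf T}\delta=0$.

*Case "$\gamma$ uses $M$ and another part, and contains a whole wire".* Choose $j$ such that $\gamma$ avoids $K_{3-j}$. Let $x'$ be the late point of type $j$ that equals $\xi$ on $M$ and keeps the 6-links of $K_j$ as in $x$. On $K_j$ and the control arcs, $x'-j\delta$ agrees with $x$, with two exceptions: it is smaller by 12 on $c'$ and on the second arc of the last link. The circuit contains at most one of these two arcs. By Lemma 4,

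$$\gamma^{\mathsf T}x'=\gamma^{\mathsf T}(x'-j\delta)\ge\gamma^{\mathsf T}x+12-12 .$$

As $\gamma$ avoids the blurred chain, $\gamma^{\mathsf T}x'$ is a multiple of 12.

*Case "$\gamma$ uses $M$ and another part, and contains no whole wire".* The inner events of the path in $M$ all belong to one core or to the interiors of the wires attached to it. Extend each state of this core by copying times along these wires. The contribution of the path at $x$ is the expectation, under $\mu$, of its contribution in these timetables. Choose a state $\sigma$ in the support that contributes at least the expectation. It is $(r+1)$-alive, so Lemma 3 gives an $r$-family concentrated on $\sigma$ in this core. Together with the chains of $x$, it defines a point of $E_r$. At this point both paths of $\gamma$ have tension divisible by 12, so it is an answer.

Now let $x$ be late, of type $j$, and put $j'=3-j$. If $\gamma$ avoids the blurred 6-links, then $x$ itself is an answer. If $\gamma$ consists of one blurred link, take a point of $E_r$ in which this link is in its better state.

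Otherwise $\gamma$ runs through $K_{j'}$. The states of each 6-link change its contribution by $\pm3$. Put nine of these links in their better states, and set the tenth so that an even number is in state 1. This gains at least 24.

*Case "the other path lies in $K_j$".* Keep the 6-links of $K_j$, put both last links in state 0, and extend to a point of $E_r$. The last links lose at most $11+11$, so this is an answer.

*Case "the other path lies in $M$ or is a control arc".* Move $t$ to time $j'$, keep all other times in $M$, and blur $K_j$. By (F2) this gives a late point of type $j'$, and the tension of the other path changes by 1. So this is an answer, too. □

Since $F\ne\emptyset$, this proves the first assertion of Theorem 2.

### 5.3 What the Cuts Can Deduce

For the second assertion we need two lemmas. The first produces integral bits, and the second propagates them.

**Lemma 6.** *Let $z,y_1,\dots,y_N$ be affine functions on a nonempty polytope, with $0\le y_i\le1$. Suppose that $\min\,(z+\sum_{i\in J}y_i)$ is an integer for every $J\subseteq\{1,\dots,N\}$. If $x$ minimizes $z$, then some minimizer $x'$ of $z$ has all $y_i(x')\in\{0,1\}$, with $y_i(x')=0$ whenever $y_i(x)=0$.*

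*Proof.* Choose an inclusion-wise maximal set $J\supseteq\{i\mid y_i(x)=0\}$ with $\min\,(z+\sum_{i\in J}y_i)=\min z$, and let $x'$ attain this minimum. Then $x'$ minimizes $z$, and $y_i(x')=0$ for $i\in J$. Adding any other index $i$ to $J$ raises the minimum by at least one, so $y_i(x')=1$. □

An oriented path is *tight* at $x$ if its forward arcs are at their upper bounds and its backward arcs are at their lower bounds. We say that $x$ *pins* a set $W$ of events at times $\tau\in\mathbb Z^W$ if, for all $i,j\in W$, there is a tight $i$–$j$ path inside $W$ with tension congruent to $\tau_j-\tau_i$ modulo $T$.

A pinned set can be extended by a new event $v$ with time $\tau_v$ in the following situation. Among the arcs from $W$ to $v$, one is at its upper bound, one is at its lower bound, and their tensions agree with the times modulo $T$.

**Lemma 7.** *Let $x\in X_0$ satisfy all cycle inequalities and pin $W$ at $\tau$. Let $v\notin W$ be adjacent to $W$. Then some integer time $\tau_v$ satisfies all arcs between $W$ and $v$. If this time is unique modulo $T$, then on these arcs $x$ is the tension of the extended timetable, and $x$ pins $W\cup\{v\}$.*

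*Proof.* Reversing arcs if necessary, write each of these arcs as $a=(i_a,v)$. Put

$$q_a:=\frac{x_a+\tau_{i_a}}{T},\qquad \hat\ell_a:=\ell_a+\tau_{i_a},\qquad \hat u_a:=u_a+\tau_{i_a}.$$

For $a\ne b$, form a circuit from $a$ forward, $b$ backward, and a tight path from $i_b$ to $i_a$ as in the definition. Its cycle inequality is

$$q_a-q_b\le\big\lfloor(\hat u_a-\hat\ell_b)/T\big\rfloor .$$

For each $\theta\in[0,1)$, the integers $k_a=\lfloor q_a+\theta\rfloor$ satisfy the same inequalities. Hence the intervals $[\hat\ell_a-Tk_a,\ \hat u_a-Tk_a]$ meet pairwise. Their intersection is thus a nonempty interval with integer ends, and every integer in it is a feasible time for $v$.

If the feasible time is unique modulo $T$, the intersection is a single point $\sigma(\theta)$. The numbers $x_a^*=\sigma(\theta)+Tk_a-\tau_{i_a}$ are the tensions of the extended timetable, so they do not depend on $\theta$. One of them is at its upper bound, and one is at its lower bound. The mean of $k_a$ over $\theta\in[0,1)$ is $q_a$, so averaging shows that $x_a-x_a^*$ is the same for all $a$. As $x\in X_0$, this common difference is both at most and at least zero. □

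*Proof of Theorem 2, second assertion.* Let $X:=X_\infty\ne\emptyset$. Since $\operatorname{MC}(X)=X$, the maximum and the minimum over $X$ of the tension of any circuit are multiples of 12. All cycle inequalities hold on $X$.

*Step 1: some point of $X$ has $w=0$.* Let $12z$ be the tension of the circuit that runs forward along the second arcs of the links of $K_1$ and returns along the first arcs of $K_2$. Exchanging the two arcs of a link adds 12 times its bit. So Lemma 6 gives a point $x\in X$ at which $z$ and the bits of all links in the chains are integers.

At this point, the tension along $K_1$ is congruent to 0 or 1 modulo 6, and the tension along $K_2$ is congruent to 0 or 2. As $z$ is an integer, the two agree modulo 6, so both are multiples of 6. Hence $K_1$ contains a tight $t$–$s$ path of some tension $\vartheta\in6\mathbb Z$. Closing it with $c$, inequality (1) gives

$$x_c+\vartheta\le\lfloor2+\vartheta\rfloor_{12}\le\vartheta .$$

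Thus $x_c=0$ and $w\le\frac{11}{12}$. The minimum of $w$ over $X$ is a nonnegative integer, so it is zero.

*Step 2: the bits of any one core can be made integral.* Consider the two links into a variable event $v_i$. Their first arcs lie on a circuit through $s,h_{i-1},v_i,h_i$ whose tension is within $[-6,6]$. By (1), these two arcs have equal tension on $X$. The same holds for their second arcs, and similarly for $(h_N,t)$ and $c$. So the two links have a common bit $y_i$, and we can pass from $h_{i-1}$ through $v_i$ to $h_i$ with tension $0$, $12y_i$ or $-12y_i$.

Consequently, for every $\varepsilon\in\{0,\pm1\}^N$ there is a circuit along $s,h_0,v_1,h_1,\dots,h_N,t$ and back along $c'$ whose tension on $X$ is

$$12\Big(w+\sum_i\varepsilon_iy_i\Big).$$

Let $x\in X$ have $w=0$. Apply Lemma 6 with $z=w$, replacing $y_i$ by $1-y_i$ wherever $y_i(x)=1$. We obtain a point $x'\in X$ with $w=0$ at which all bits of the core are integral. The bits of this core that were integral at $x$ keep their values.

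*Step 3: these bits satisfy the formula and are copied along the wires.* Let $W$ consist of $s$, $t$, the posts of all cores, and the variable events of this core. Adding one event at a time, we see that $x'$ pins $W$, with $v_i$ at time $6y_i$ and the other events at time 0. By Lemma 7, each clause event of the core has a feasible time. So the bits satisfy the formula.

Now follow a wire away from $v_i$. For its first inner event, the spokes allow only the times 0 and 6, and the wire arc leaves only the time of $v_i$. By Lemma 7 we can add this event to the pinned set. We continue in this way up to the far end, where the links take the role of the spokes. By the lemma, the bit at the far end equals $y_i$.

*Step 4: conclusion.* Let $L_i$ be the set of values $\alpha$ with the following property: at some point of $X$ with $w=0$, all cores at $i$ carry the same integral word for $i$, and this word encodes $\alpha$. By Steps 1–3, each $L_i$ is nonempty.

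Take $\alpha\in L_i$ and a neighbor $j$ of $i$. Applying Steps 2 and 3 to such a point and to the core of $ij$ yields a value $\beta\in L_j$ with $(\alpha,\beta)\in R_{ij}$. By induction, $L_i\subseteq L_i^r$ for all $i$ and $r$. □

## 6 Lower Bounds for Multi-circuit Cuts

We first apply Theorem 2 to the folklore example on which arc consistency is slow.

**Theorem 3.** *Let $T=12$. For every $k\ge1$ there is an infeasible instance with $O(k)$ arcs such that $X_\infty=\emptyset$, but $H_r\ne\emptyset$ for all $r<2^{k-1}$. Hence, among instances with at most $m$ arcs that multi-circuit cuts eventually refute, the largest number of rounds needed is $2^{\Theta(m)}$.*

*Proof.* Let $\Gamma$ be a triangle, read the values as integers $0,\dots,2^k-1$, and impose

$$\alpha_1<\alpha_2,\qquad\alpha_2<\alpha_3,\qquad\alpha_3<\alpha_1 .$$

A comparison needs $O(k)$ gates. By induction, $L_i^r=\{r,\dots,2^k-1-r\}$, so $\Gamma$ survives $r$ rounds if and only if $r<2^{k-1}$. Now apply Theorem 2. The upper bound is Proposition 1. □

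The same delay occurs for the dual bound of a feasible instance.

**Corollary 1.** *Let $T=12$. For every $k\ge2$ there is a feasible instance with $O(k)$ arcs, and an arc $c$, such that the minimum of $x_c$ over feasible timetables is 1. The minimum over $X_\infty$ is also 1, but the minima over $X_r$ and $H_r$ are 0 for all $r<2^{k-1}-1$.*

*Proof.* Delete the two chains from the previous instance. A late point of type 1 gives a feasible timetable with $x_c=1$. Steps 2–4 in Section 5.3 do not use the chains, so no point of the new $X_\infty$ has $w=0$. Hence $w\ge1$ there, and so $x_c\ge1$.

Every circuit of the smaller instance is a circuit of the original one. By induction, points of the original $H_r$ therefore restrict to points of the new $H_r$. For $r+1<2^{k-1}$, Lemma 3 and Proposition 2 supply an early point, and it has $x_c=0$. □

For explicitly listed relations, arc consistency is P-complete [5]. With relations given by gates, it can simulate alternating polynomial space.

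**Theorem 4.** *For $T=12$, deciding whether $X_\infty=\emptyset$ is EXPTIME-complete. Deciding whether $H_\infty=\emptyset$ is EXPTIME-hard as well.*

*Proof.* Membership is part of Proposition 1. For hardness we use that EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space [3]. Fix such a machine, with two successors for each non-halting configuration. For a given input, encode the configurations by strings of polynomial length $k$. Let $\alpha_0$ be the initial configuration, and reserve a string $*$ that is not a configuration.

For $h\in\{0,1\}$, let $Q_h$ consist of the pairs $(\alpha,\beta)$ of configurations such that

- $\alpha$ is existential and $\beta$ is its successor number $h$, or
- $\alpha$ is universal and $\beta$ is either of its successors, or
- $\alpha$ is halting and rejecting, and $\beta=\alpha$.

Let $Z$ be the set of configurations from which the machine does not accept. By the definition of alternating acceptance, $Z$ is the largest set each of whose elements has a $Q_0$-successor and a $Q_1$-successor in the set. Define

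$$R_h:=Q_h\cup\big(\{*\}\times\{0,1\}^k\big)\quad(h=0,1),\qquad R_2:=\{(\alpha,\beta)\mid\alpha=\alpha_0\text{ or }\beta=\alpha_0\}.$$

Gate networks for these relations can be computed in polynomial time.

Let $\Gamma$ consist of three triangles that share one vertex. In triangle $h\in\{0,1,2\}$, one edge carries $R_h$ and the other two carry equality. The equalities make all limit lists coincide. So $\Gamma$ survives forever if and only if there is a nonempty set $L$ each of whose elements has a successor and a predecessor in $L$ under each of $R_0,R_1,R_2$.

If such a set exists, then $R_2$ forces $\alpha_0\in L$, while $R_0$ and $R_1$ force $L\setminus\{*\}\subseteq Z$. Hence $\alpha_0\in Z$. Conversely, if $\alpha_0\in Z$, then $L=Z\cup\{*\}$ qualifies. By Theorem 2, $X_\infty$ and $H_\infty$ are both empty if the machine accepts, and both nonempty otherwise. □

By the time hierarchy theorem, neither problem has a polynomial-time algorithm.

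**Corollary 2.** *Theorems 3 and 4 hold for every fixed $T$ divisible by 12, even when restricted to instances with $P^{(2)}=\emptyset$.*

*Proof.* Multiplying the period time and all bounds by $T/12$ scales every $X_r$ and $H_r$ by that factor. Then add the instance of Theorem 1 as a separate component, which has constant size. This makes $P^{(2)}$ empty. Each $X_r$ and $H_r$ is replaced by its product with a nonempty polytope, so whether it is empty does not change. □

## 7 Conclusions

We studied multi-circuit cuts under exact separation and unlimited repetition. For every even $T\ge6$, they can miss an infeasibility that the second Chvátal closure of the pure integer model detects. For every fixed $T$ divisible by 12, they need $2^{\Theta(m)}$ rounds in the worst case when they do succeed, and it is EXPTIME-complete to tell whether they will. No rule for selecting multi-circuit cuts can avoid the failure or the exponential delay, since our rounds already add all of them.

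These are worst-case statements about constructed instances, and they do not conflict with the speed-ups observed in [8]. They do suggest where to look for stronger cuts. The certificate in Theorem 1 uses the integrality of the event times, and it rounds linear forms that are not circuits. We leave open whether the exponential bound holds for smaller period times such as $T=3$, and whether it holds on planar graphs.
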